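\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbb H}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\nr}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Inverse problems with error in the operator:\\
inversion is as hard as one forward evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear inverse problem whose operator is learned from calibration data,
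the optimal rate depends on what is known about the structure of the operator.
So far it has been computed one structure at a time. We prove a general rule.
For every convex class of operators with uniform mapping properties, observed in
Gaussian noise, the minimax risk is equivalent to the larger of two quantities:
the risk when the operator is known, and the risk of predicting the image of one
known vector. The loss and the smoothness may be measured in arbitrary norms,
and no logarithm is lost. The rule extends to calibration by independent samples
and to non-convex classes stable under taking adjoints. When the structure is
given by convex constraints on the rows, we identify the second quantity with a
modulus of continuity. For blocks with an arbitrary linear structure, a new
elimination scheme shows that the column variance of the noise controls the error,
even when its operator norm diverges. This answers a question of Delattre,
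Hoffmann, Picard and Vareschi. Exact rates follow for spherical deconvolution
from sampled rotations and for circular deconvolution with a regular symbol.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
A signal $f$ is to be recovered from
\begin{equation}\label{eq:y}
y_n=Kf+n^{-1/2}\dot W,
\end{equation}
where $\dot W$ is a Gaussian white noise. The linear operator $K$ is only known
to belong to a class $\cG$. An independent calibration experiment supplies further
information about it, for instance
\begin{equation}\label{eq:K}
K_\delta=K+\delta\dot B
\end{equation}
with a centred Gaussian noise $\dot B$. We ask how the class $\cG$ determines the
price of not knowing $K$. Two examples show the range of the question.

\medskip\noindent\emph{Spherical deconvolution.}
Random directions are observed after a random rotation with unknown law. The operator
is block-diagonal in spherical harmonics, and each symmetry of the instrument puts a
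further linear constraint on its blocks. The natural calibration is a sample of rotations.

\medskip\noindent\emph{Circular deconvolution.}
A periodic signal is blurred by a kernel that has been measured with noise. The operator is
diagonal in the Fourier basis. For most physical kernels its eigenvalues also vary
regularly with the frequency, so that neighbouring measurements can be pooled.

\medskip
The answer is known for a short list of classes. Let $f$ have Sobolev smoothness $s$
in dimension $d$, let $K$ be smoothing of order $\nu$, and measure the error in root mean
square. Without structure, the operator noise costs $\delta^{2s/(2s+2\nu+d)}$
(Efromovich and Koltchinskii \cite{EK}, Hoffmann and Rei\ss\ \cite{HR}; see also
\cite{Spok}). For diagonal operators it costs $\delta^{1\wedge s/\nu}$
(Neumann \cite{Neu}, Johannes and Schwarz \cite{JS}; see also \cite{CH}). For full blocks of size
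$\ell^{d-1}$, Delattre, Hoffmann, Picard and Vareschi \cite{DHPV} obtained
$\delta^{1\wedge 2s/(2\nu+d-1)}$ up to logarithms. Vareschi \cite{Var} treated Laplace convolution.
Upper bounds for other sparse or parametrised operators appear in \cite{EK,HR,Trabs},
and for learned pseudo-differential solvers in \cite{CS}. These analyses
need an estimate of the operator that is stable on a whole approximation space.

In Section 3.2 of \cite{DHPV} it is suggested that suitable conditions on $K$ should
produce all the exponents $2s/(2\nu+\alpha)$ with $0\le\alpha\le d-1$. This raises the question
of what $\alpha$ measures, and of what replaces it for a general class. Our programme is as follows.
\begin{itemize}
\item[i)] Reduce the inverse problem with unknown operator to problems in which nothing
unknown has to be inverted, for general classes, losses and calibration experiments.
\item[ii)] Express the resulting risk through the geometry of the class, and identify $\alpha$.
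\item[iii)] Derive the minimax rates in the two examples.
\end{itemize}

\subsection{Main results and organisation of the paper}
Section \ref{sec:est} introduces the \emph{forward risk} $\rho$. It is the minimax risk of
estimating $Ku$ from the calibration data, for the least favourable \emph{known} signal $u$.
Our main result, Theorem \ref{th:main}, states that
\begin{equation}\label{eq:rule}
\text{minimax risk}\ \asymp\ (\text{minimax risk with known operator})\ \vee\ \rho .
\end{equation}
A perturbation expansion of $K^{-1}$ does not give this. A forward estimator may be
tailored to $u$ and nonlinear in $u$, so it need not provide an operator that one could invert.
Moreover, $\rho$ can be small when no estimator of $K$ is accurate in operator norm.
We simulate $K^{-1}$ by a sequence of forward estimates, each computed from its own portion of the data.
Running the same simulation on the class of inverses gives the lower bound.

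Theorem \ref{th:mod} turns \eqref{eq:rule} into a deterministic formula for all classes defined by symmetric
convex constraints on the rows. The three rates quoted above are special cases.
Theorem \ref{th:lin} treats the non-convex class of \cite{DHPV} under an arbitrary linear
constraint on the blocks. For a pattern of zeros, $\alpha$ turns out to be the growth exponent of the largest
number of unknown entries in a \emph{column}, however many there are in a row.
Section \ref{sec:app} deals with iii), and Section \ref{sec:proofs} contains the proofs of the general results.

\section{Estimation by forward evaluations}\label{sec:est}
\subsection{The setting}
Let $(\bH,\|\cdot\|)$ be a separable Banach space, whose norm is the loss. Let $\W\subset\bH$ be a
linear subspace with a norm $\|\cdot\|_\W\ge\|\cdot\|$, which measures smoothness. Its ball of radius $a$
is $\W(a)$. We write $\nr{X}=(\E\|X\|^2)^{1/2}$ and allow randomised estimators throughout.

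The ill-posedness is carried by a known injective operator $K_0$ on $\bH$, and
$$\cG=\{K_0A:\ A\in\A\}.$$

\begin{assumption}[Mapping properties]\label{as:map}
Each $A\in\A$ is a linear bijection of $\bH$ and of $\W$. On both spaces, $A$ and $A^{-1}$ have norm at most $Q$.
\end{assumption}
In a Sobolev scale, this says that $K$ is an isomorphism from $H^t$ to $H^{t+\nu}$ for $t=0$ and $t=s$.

The signal data $y$ can be any observation whose law depends on $(f,K)$ only through $v=Af$, and is defined
for all $v\in\W(Q)$. Examples are \eqref{eq:y} and a sample with density $Kf$. The calibration data $Z_m$ are
indexed by a size $m\in(0,\infty)$. They are independent of $y$, and their law depends only on $A$.

\begin{assumption}[Divisibility]\label{as:div}
If $m_1+\dots+m_k\le m$, a Markov kernel that does not depend on $A$ transforms $Z_m$
into independent variables distributed as $Z_{m_1},\dots,Z_{m_k}$.
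\end{assumption}
This is clear when $Z_m$ consists of $\lfloor m\rfloor$ i.i.d.\ observations. It also holds in the \emph{Gaussian model}
$Z_m=K_\delta$, $\delta=m^{-1/2}$, for any known covariance of $\dot B$. Indeed, we may assume $\sum m_i=m$.
If $\dot B_i$ are simulated independent copies of $\dot B$, then the variables
$Z_m+m_i^{-1/2}\dot B_i-m^{-1}\sum_j m_j^{1/2}\dot B_j$ have the required means and covariances.

\begin{assumption}[Segments or adjoints]\label{as:geo}
At least one of the following holds.
\begin{itemize}
\item[(a)] For all $A\in\A$ and $t\in[0,1]$, the operator $A_t=(1-t)I+tA$ has an inverse of norm at most $Q$ on $\bH$.
\item[(b)] $\bH$ is a Hilbert space, $\A$ is stable under $A\mapsto A^*$, and a Markov kernel that does not depend on $A$
transforms the law of $Z_m$ under $A$ into its law under $A^*$.
\end{itemize}
\end{assumption}
Under Assumption \ref{as:map}, condition (a) holds for every convex class $\cG$ that contains $K_0$.
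In a Hilbert space it also holds if $\langle Au,u\rangle\ge\|u\|^2/Q$. Condition (b) requires neither convexity nor positivity.

We compare the following risks:
\begin{align*}
R(m)&=\inf_{\hat f}\ \sup_{f\in\W(1),\,A\in\A}\nr{\hat f(y,Z_m)-f},&
R_0(a)&=\inf_{\hat v}\ \sup_{v\in\W(a)}\nr{\hat v(y)-v},\\
\rho(m)&=\sup_{u\in\W(1)}\inf_T\ \sup_{A\in\A}\nr{T(Z_m)-Au},&
\rho^-(m)&=\sup_{u\in\W(1)}\inf_T\ \sup_{A\in\A}\nr{T(Z_m)-A^{-1}u}.
\end{align*}
Thus $R$ is the risk of interest and $R_0$ is the risk when the operator is known to be $K_0$.
In model \eqref{eq:y}, scaling gives $R_0(a)\le R_0(ta)\le tR_0(a)$ for $t\ge1$, so the radius only affects constants.
The forward risk $\rho$ concerns a linear function of the unknown operator.
Both $\rho$ and $\rho^-$ are nonincreasing and bounded by $Q$.

\subsection{Reconstruction with noisy data}\label{sec:rec}
\subsubsection*{Iteration}
Fix $\theta\in(0,1)$. Lemma \ref{le:poly} provides a known polynomial $G$ in $A$ (in $A$ and $A^*$ under (b))
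such that $\|I-GA\|\le\theta/2$ on the whole class. The signal solves
$$f=Gv+(I-GA)f,\qquad v=Af.$$
The right-hand side can be computed monomial by monomial with at most $2^b$ products by $A$ or $A^*$,
where $b=b(Q,\theta)$ is an integer. Let $\hat v(y)\in\W(Q)$ estimate $v$, and let $\Pi_a$ be an approximate nearest point map
onto $\W(a)$. Starting from $u_{J+1}=0$, set
\begin{equation}\label{eq:iter}
u_k=\Pi_1\Big(\big[G\hat v+(I-GA)u_{k+1}\big]_k\Big),\quad k=J,\dots,1,\qquad \hat f=u_1 .
\end{equation}
The bracket $[\,\cdot\,]_k$ means that each product is replaced by a forward estimate, computed from a fresh portion of the
calibration data of size $2^{-k-b}m$. These sizes add up to at most $m$.

\subsubsection*{Elimination}
Without Assumption \ref{as:geo} we use a different scheme, in finite dimension. Let $A$ be an $N\times N$ matrix
with $\|A^{-1}\|\le Q$, let $v\in\R^N$, and put $J=1+\lfloor\log_2N\rfloor$. We observe
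$Y_j=A+X_j$ for $0\le j<J$, where the $X_j$ are independent copies of a centred Gaussian matrix $X$ with known covariance.
Write $P_S$ for the orthogonal projector onto $S$.

The scheme keeps a space $S_j$ of remaining unknowns and a space $T_j$ of remaining equations, both of dimension
$N_j=\lfloor 2^{-j}N\rfloor$. Start with $S_0=T_0=\R^N$ and $x_0=0$. For $j=0,\dots,J-1$:
\begin{enumerate}
\item With $S_j,T_j$ held fixed, form the operator $\Gamma_j=\E[P_{T_j}XP_{S_j}X^*P_{T_j}]$ on $T_j$. Let $U_j$ be spanned by
eigenvectors for its $\lceil N_j/2\rceil$ smallest eigenvalues, and put $T_{j+1}=T_j\ominus U_j$.
\item Put $M_j=P_{U_j}Y_jP_{S_j}$ and $x_{j+1}=x_j+M_j^+(v-Y_jx_j)$, where $M_j^+$ is the Moore--Penrose inverse.
\item Choose, measurably, a subspace $S_{j+1}\subset S_j\cap\ker M_j$ of dimension $N_{j+1}$.
\end{enumerate}
The output is
\begin{equation}\label{eq:elim}
\hat x(v)=x_J\,\mathbf 1_{\{\|x_J\|\le2Q\|v\|\}}.
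\end{equation}
In words, each step solves the half of the equations that is least noisy on the remaining unknowns.
A noisy equation is postponed until few unknowns are left.

\section{Main results}
\subsection{Minimax rates of convergence}
A function $r:(0,\infty)\to[0,\infty)$ is called \emph{$\kappa$-regular} if $r(m/2)\le\kappa\,r(m)$ for all $m$.
Powers of $1+m$ are regular, with or without logarithmic factors.

\begin{theorem}[Inverse and forward risks are equivalent]\label{th:main}
Grant Assumptions \ref{as:map}--\ref{as:geo} and let $\kappa\ge1$. There is a constant $C$, depending only on $Q$ and $\kappa$,
with the following properties.
\begin{itemize}
\item[(i)] Let $r$ be $\kappa$-regular. If $\rho\le r$, then $\rho^-\le Cr$ and $R\le C(R_0(Q)\vee r)$.
Conversely, if $\rho^-\le r$, then $\rho\le Cr$.
\item[(ii)] If $\rho$ is $\kappa$-regular, then for every $m>0$
$$C^{-1}\big(R_0(1/Q)\vee\rho(m)\big)\ \le\ R(m)\ \le\ C\big(R_0(Q)\vee\rho(m)\big).$$
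\item[(iii)] In the Gaussian model, $\rho$ is $\sqrt2$-regular whenever $\A$ is convex, or merely star-shaped.
\end{itemize}
\end{theorem}

In particular, \eqref{eq:rule} holds in model \eqref{eq:y}--\eqref{eq:K}, at all noise levels, for every convex class
that contains $K_0$ and satisfies Assumption \ref{as:map}. The constants depend on $Q$ alone.

For the rest of this subsection we adopt the framework of \cite{DHPV}. The spaces are real Hilbert spaces with orthonormal bases
$(e_\lambda)$ and $(g_\lambda)$. The index set is a disjoint union of blocks $\Lambda_\ell$, $\ell\ge1$, with
$|\Lambda_\ell|\asymp\ell^{d-1}$, and $|\lambda|=\ell$ for $\lambda\in\Lambda_\ell$. For $s>0$ and $\nu\ge0$,
$$K_0e_\lambda=|\lambda|^{-\nu}g_\lambda,\qquad \W=\W^s,\qquad
\|f\|_{\W^s}^2=\sum_\lambda|\lambda|^{2s}\langle f,e_\lambda\rangle^2 .$$
We observe \eqref{eq:y} and \eqref{eq:K} with $n\ge1$, and $\dot B$ has i.i.d.\ standard normal entries. It is classical that
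\begin{equation}\label{eq:known}
R_0(a)\asymp\varphi_n:=n^{-s/(2s+2\nu+d)},
\end{equation}
and that an estimator not depending on $s$ or $a$ attains this order \cite{CT}.
Let $\A_Q$ be the set of block-diagonal $A$ with $\|A\|\vee\|A^{-1}\|\le Q$.
Up to a scalar factor, $K_0\A_Q$ is the full class of \cite{DHPV}, with $Q^2=Q_1Q_2$ in their notation.
It satisfies Assumption \ref{as:geo}(b): one transposes the observed matrix.

Now let $C_\lambda\subset\bH$ be arbitrary nonempty, closed, convex and symmetric sets. The rows of an operator $\Delta$ on $\bH$
are the vectors $\Delta_\lambda=\Delta^*e_\lambda$. Define
\begin{align*}
\cD&=\big\{\Delta:\ \Delta_\lambda\in C_\lambda\text{ for all }\lambda,\quad
\|\Delta\|_{\bH\to\bH}\le1,\quad\|\Delta\|_{\W^s\to\W^s}\le1\big\},\\
\omega(\delta)&=\sup\big\{\|\Delta\|_{\W^s\to\bH}:\ \Delta\in\cD,\quad
\|\Delta_\lambda\|\le\delta|\lambda|^\nu\text{ for all }\lambda\big\}.
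\end{align*}
The last constraint says that every row of $K_0\Delta$ has length at most $\delta$.

\begin{theorem}[A geometric formula]\label{th:mod}
Let $\A$ satisfy Assumptions \ref{as:map} and \ref{as:geo}, and let $I+c\,\cD\subset\A\subset I+c'\cD$ for some $c,c'>0$.
Then, for all $n\ge1$ and $\delta>0$,
$$R\asymp\varphi_n\vee\omega(\delta).$$
The constants do not depend on the sets $C_\lambda$.
\end{theorem}
The hypotheses always hold for $\A=I+\frac12\cD$. They also hold for $\A_Q$ with $Q>1$, on taking for $C_\lambda$ the span of the block of $\lambda$.

\begin{corollary}\label{co:ex}
Let $\nu>0$ and $\delta\le1$. In Theorem \ref{th:mod} we have $\omega(\delta)\asymp\delta^\beta$ in the following cases.
\begin{enumerate}
\item No constraint on the rows: $\beta=2s/(2s+2\nu+d)$.
\item The matrix $\Delta$ is block-diagonal, with any prescribed pattern of zeros, and the largest number of free entries
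in a column of block $\ell$ is of order $\ell^\alpha$:
$$\beta=1\wedge\frac{2s}{2\nu+\alpha}.$$
\item The matrix $\Delta$ is block-diagonal, and within each block $|\Delta_{ij}|\le(1+|i-j|)^{-a}$, where $a>1$:
$$\beta=1\wedge\frac{s}{\nu}\wedge\frac{s+(d-1)(a-1)}{\nu+(d-1)(a-1/2)}.$$
\end{enumerate}
\end{corollary}

Finally, we impose an arbitrary linear structure on $\A_Q$. The resulting class is in general neither convex nor stable
under adjoints. Let $V_\ell$ be a linear space of $|\Lambda_\ell|\times|\Lambda_\ell|$ matrices, and let $(B_k)$ be an
orthonormal basis of $V_\ell$ for the Hilbert--Schmidt product. Put
$$D_\ell=\Big\|\sum_kB_k^*B_k\Big\|,\qquad \eta_\ell=\delta\,\ell^\nu D_\ell^{1/2}.$$
The \emph{column variance} $D_\ell$ does not depend on the basis. We call $V_\ell$ \emph{columnwise} if it is defined by
requiring the $j$-th column to lie in a given subspace $F_j$, for each $j$. In that case $D_\ell=\max_j\dim F_j$.
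Patterns of zeros and prescribed column sums are of this type.

\begin{theorem}[Arbitrary linear structures]\label{th:lin}
Let $Q>1$ and let $\A$ consist of the $A\in\A_Q$ whose blocks satisfy $A_\ell\in I+V_\ell$. Then
$$R\lesssim\varphi_n\vee\sup_{\ell\ge1}\ \ell^{-s}\min\{1,\ \eta_\ell\log^{3/2}(2\ell)\},$$
and an estimator that does not depend on $s$ attains this bound. Conversely,
$$R\gtrsim\varphi_n\vee\sup_{\ell\ge1}\ \ell^{-s}\min\{1,\eta_\ell\}$$
if the $V_\ell$ are columnwise. If instead they are stable under transposition, this lower bound holds
with $\log^{-1/2}(2\ell)$ in place of $1$. The constants do not depend on the $V_\ell$.
\end{theorem}

\subsection{Discussion}
\subsubsection*{The exponent $\alpha$}
Corollary \ref{co:ex} realises every exponent proposed in \cite{DHPV}, with matching bounds.
For the structures covered by both bounds of Theorem \ref{th:lin}, the rule is $D_\ell\asymp\ell^\alpha$.
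Diagonal operators are not the most favourable case: scalar blocks have $D_\ell=1/|\Lambda_\ell|$, so that $\alpha=1-d$.
The third case of the corollary shows that convex constraints also produce exponents of another form.

\subsubsection*{Why the estimated operator should not be inverted}
Consider a block of size $N$ in which each state $j\ge2$ loses an unknown fraction of its mass to state $1$.
Thus $F_1=\{0\}$, $F_j=\R(e_j-e_1)$ and $D_\ell=1$. Let the true block be $I$. After projection on the structure, we observe
$$Y=I+t\sum_{j\ge2}\xi_j(e_j-e_1)e_j^*$$
with independent standard normal $\xi_j$. For $v=(N-1)^{-1/2}\sum_{j\ge2}e_j$, the first coordinate of $Y^{-1}v$ is
$$(N-1)^{-1/2}\sum_{j\ge2}\frac{t\xi_j}{1+t\xi_j}.$$
If $t=N^{-\gamma}$ with $0<\gamma<1/4$, this equals $-t^2N^{1/2}(1+o_\PP(1))$. The plug-in error therefore diverges, and so does
$\|Y^{-1}\|$. A cut-off on $\|Y^{-1}\|$, as in \cite{HR,DHPV}, would discard the block.
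Yet \eqref{eq:elim} recovers it with error $O(t\log^{3/2}N)$.

\subsubsection*{Assumption \ref{as:geo} cannot be omitted}
Let $\bH=\W=\ell^2(\{0,1,\dots\})$ and let $\A$ consist of all permutation operators $e_j\mapsto e_{\pi(j)}$.
One observation is the sequence $(\xi_j\pi(j))_j$, with independent fair coins $\xi_j\in\{0,1\}$.
After $m$ observations, let $U$ be the set of indices for which only $0$ was reported. It contains $j_0=\pi^{-1}(0)$, and
every other index with probability $2^{-m}$. Given $u$, let $\hat\jmath$ maximise $|u_j|$ over $U$. The estimator
$\sum_{j\notin U}u_je_{\pi(j)}+u_{\hat\jmath}\,e_0$ has squared error at most $5\sum_{j\in U\setminus\{j_0\}}u_j^2$.
Hence $\rho(m)^2\le5\cdot2^{-m}$.

If $\pi$ is a uniform permutation of $\{0,\dots,N\}$, the posterior law of $j_0$ is uniform on $U\cap\{0,\dots,N\}$.
Since $A^{-1}e_0=e_{j_0}$, letting $N\to\infty$ gives $\rho^-(m)=1$ for every $m$.
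So Theorem \ref{th:main}(i) fails here, although Assumptions \ref{as:map} and \ref{as:div} hold.

\subsubsection*{Relation to other works}
The scheme \eqref{eq:iter} has a deterministic ancestor in Cohen, Dahmen and DeVore \cite{CDD}, who solve operator equations by
approximate products followed by coarsening. Geometrically growing batches are standard in stochastic optimisation \cite{FS}.
Lemma \ref{le:poly} is Newton--Schulz iteration along a homotopy, as in \cite{Pan}. The obstacles to solving linear systems without the
adjoint are studied, for exact products, in \cite{DEM,HHT}. To our knowledge, the two-sided comparison of minimax risks is new, as is the
elimination scheme. The computation of $\rho$ behind Theorem \ref{th:mod} follows the theory of minimax linear estimation
in \cite{Don,DLM}. In Theorem \ref{th:lin}, matrix concentration \cite{Tropp} applied directly to the plug-in estimator would give
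$D_\ell\vee\|\sum_kB_kB_k^*\|$ in place of $D_\ell$. In the example above, this is larger by a factor of order $N$.

\subsubsection*{Adaptation and limitations}
The estimator \eqref{eq:iter} uses $\W$ and $Q$, and is only as explicit as the forward estimators supplied to it.
Under condition (a), our constant grows very quickly with $Q$. Assumption \ref{as:map} is a real restriction: general
block-diagonal operators need not preserve Besov spaces with $p\ne2$, and we claim nothing for such pairs.
The estimator of Theorem \ref{th:lin} is explicit and adapts to $s$, but it uses $\nu$ and $Q$.
We do not know whether its logarithmic factor can be removed, nor the exact rate for linear structures outside the two families
in the lower bound.

\section{Application to blind deconvolution}\label{sec:app}
\subsection{Spherical deconvolution}
We consider the sampling model that motivates \cite{DHPV}. Let $\bH$ be the space of centred functions in $L^2(\mathbb S^2)$,
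for the uniform probability. Block $\ell\ge1$ is spanned by the $2\ell+1$ real spherical harmonics of degree $\ell$.
A random rotation $\varepsilon$ defines $Ku(x)=\E\,u(\varepsilon^{-1}x)$. Its blocks are $\E\,\mathcal R_\ell(\varepsilon)$,
where $\mathcal R_\ell$ is the orthogonal representation of $SO(3)$ of degree $\ell$.
Let $K_0$ be multiplication by $\ell^{-\nu}$ on block $\ell$. We allow all laws of $\varepsilon$ for which $K_0^{-1}K\in\A_Q$.

We observe $n$ independent points $\varepsilon_iX_i$, where $X_i$ is independent of $\varepsilon_i$ and has density $1+Mf$, $f\in\W^s(1)$.
The calibration is an independent sample of $m$ rotations. We take $s>1$, and fix $M>0$ so small that
$M\|v\|_\infty\le1/2$ on $\W^s(Q)$.

\begin{proposition}
Let $\nu\ge1$ and $Q\ge4\cdot3^{\nu/2}$. For $n,m\ge1$,
$$R^2\asymp n^{-2s/(2s+2\nu+2)}\vee m^{-(1\wedge s/\nu)}.$$
\end{proposition}
The size of the blocks has disappeared from the second term. Substituting $\delta=m^{-1/2}$ in the white noise rate would give
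the exponent $1\wedge2s/(2\nu+1)$, which is too pessimistic.

\begin{proof}
Assumption \ref{as:geo}(b) holds because $K^*$ corresponds to $\varepsilon^{-1}$. The first term is the classical rate with known
operator \cite{KK}. By Theorem \ref{th:main}(ii), it suffices to show that
\begin{equation}\label{eq:sph}
\rho(m)\asymp\sup_\ell\ \ell^{-s}\min\{1,\ell^\nu(1+m)^{-1/2}\}.
\end{equation}
Since $\mathcal R_\ell$ is orthogonal, the empirical mean of $\ell^\nu\mathcal R_\ell(\varepsilon)u_\ell$ estimates $A_\ell u_\ell$ with mean squared error at most
$\ell^{2\nu}\|u_\ell\|^2/\lfloor m\rfloor$. Use it when $\ell^{2\nu}\le m$, and use $0$ otherwise. This proves the upper bound in \eqref{eq:sph}.

For the lower bound, let $\mu_\nu$ be the law of Brownian motion on $SO(3)$ at an independent Gamma$(\nu/2)$ time.
It acts on block $\ell$ as $(1+\ell(\ell+1))^{-\nu/2}$. For $\mu=\frac12(\mathrm{Haar}+\mu_\nu)$, the blocks of $A$ are therefore scalars in
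$[\frac123^{-\nu/2},\frac12]$. Fix $\ell$ and a unit vector $u$ in block $\ell$. For $\sigma\in\{\pm1\}^{2\ell+1}$, put
$$\gamma=c\min\{\ell^{-\nu},(1+m)^{-1/2}\},\qquad a_\sigma=\frac{\gamma\,\sigma}{\sqrt{2\ell+1}},\qquad
h_\sigma(g)=(2\ell+1)\langle a_\sigma,\mathcal R_\ell(g)u\rangle .$$
By Schur orthogonality, adding $h_\sigma(g)\,dg$ to $\mu$ adds $a_\sigma u^*$ to block $\ell$ of $K$. It leaves the other blocks and the
total mass unchanged. As $\nu\ge1$, we have $|h_\sigma|\le3c$. For small $c$, the perturbed laws are thus admissible and dominate $\frac14\mathrm{Haar}$.
If $\sigma$ and $\sigma'$ differ in one sign, the $\chi^2$ divergence between the two laws is at most $4\|h_\sigma-h_{\sigma'}\|_2^2=16\gamma^2$.
The Kullback divergence between the samples is then at most $16c^2$. Assouad's lemma \cite[Theorem 2.12]{Tsy}, applied with the input $\ell^{-s}u$, gives
$\rho(m)\gtrsim\ell^{\nu-s}\gamma$.
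\end{proof}

\subsection{Circular deconvolution}
Let $K$ be convolution on the circle with Fourier multipliers $(1+|\xi|)^{-\nu}a(\xi)$, $\xi\in\mathbb Z$.
We observe \eqref{eq:y}, and we observe the kernel in white noise of level $\delta$.
The unknown symbol $a$ is defined on $\R$ and satisfies, for some integer $k\ge2$ and some $B\ge2$,
$$a(-\xi)=\overline{a(\xi)},\qquad\operatorname{Re}a\ge\tfrac12,\qquad|a^{(i)}(\xi)|\le B(1+|\xi|)^{-i}\quad(0\le i\le k).$$
Take $\bH=L^q$ with $1<q<\infty$, and $\W=B^s_{p,\infty}$ with $1\le p\le\infty$. Put $\bar s=s-(1/p-1/q)_+$.

\begin{proposition}
If $0<\bar s<(1-1/k)(\nu-1/2)$, then for $\delta\le1$
$$R\asymp R_0(1)\vee\delta^{\bar s/(\nu-1/2)}.$$
\end{proposition}
For $p=q=2$ this is polynomially faster than the diagonal rate $\delta^{s/\nu}$. An optimal estimator must therefore use frequencies
at which the individual eigenvalues are far below the noise level.

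\begin{proof}
Let $u=\sum_{j\ge0}u_j$ be the Littlewood--Paley decomposition of $u\in\W(1)$, so that $\|u_j\|_q\lesssim2^{-j\bar s}$.
Let $\phi_j$ be a smooth even dyadic cut-off equal to $1$ on the $j$-th frequency band.
Let $h_j$ have Fourier coefficients $a\phi_j$. Then $Au_j=h_j*u_j$, and summation by parts gives
$$|h_j(x)|\lesssim2^j(1+2^j|x|)^{-k},\qquad|x|\le1/2 .$$
The same holds for $1/a$. This gives Assumption \ref{as:map} on $\W$, and the Marcinkiewicz multiplier theorem gives it on $L^q$.
The class is convex and contains $a=1$. By Theorem \ref{th:main}, it remains to compute $\rho$.

Put $\tau_j=\delta2^{j(\nu-1/2)}$. The empirical version of $h_j(x)$ is unbiased, with standard deviation $O(2^j\tau_j)$.
If $\tau_j\le1$, keep it on $\{|x|\le2^{-j}\tau_j^{-1/k}\}$ and set it to zero elsewhere. Its $L^1$ error is then $O(\tau_j^{1-1/k})$
in root mean square. If $\tau_j>1$, estimate $h_j$ by zero. Young's inequality yields
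$$\rho\lesssim\sum_j2^{-j\bar s}\min\{1,\tau_j^{1-1/k}\}\lesssim\delta^{\bar s/(\nu-1/2)}.$$
Conversely, choose $j\ge1$ with $\tau_j\asymp1$. For small $c$, the symbols $1\pm c\phi_j$ are admissible, and the Kullback divergence between them is
$O(\tau_j^{-2})=O(1)$. There is $u\in\W(1)$ with spectrum in $\{\phi_j=1\}$ and $\|u\|_q\gtrsim2^{-j\bar s}$:
take a localised wave if $p\le q$, and a cosine otherwise. Le Cam's two-point bound gives $\rho\gtrsim2^{-j\bar s}$.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Preliminary estimates}
\begin{lemma}\label{le:poly}
Grant Assumptions \ref{as:map} and \ref{as:geo}, and let $\theta\in(0,1)$. There is a polynomial $G$ in $A$ under (a), or in $A$ and $A^*$ under (b),
whose coefficients depend only on $Q$ and $\theta$, such that $\|I-GA\|_{\bH\to\bH}\le\theta/2$ for all $A\in\A$.
\end{lemma}
\begin{proof}
Under (a), let $N=\lceil10Q^2\rceil$ and $t_i=1\wedge(i/N)$. Define
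$$G_0=I,\qquad G_{i+1}=G_i(2I-A_{t_{i+1}}G_i),$$
so that $I-G_{i+1}A_{t_{i+1}}=(I-G_iA_{t_{i+1}})^2$. Suppose that $\|I-G_iA_{t_i}\|\le1/4$, which is true for $i=0$.
Then $\|G_i\|\le5Q/4$. Since $\|A-I\|\le2Q$,
$$\|I-G_iA_{t_{i+1}}\|\le\frac14+\frac{5Q}4\cdot\frac{2Q}N\le\frac12 ,$$
and the bound $1/4$ passes to $i+1$. For $i\ge N$ we have $A_{t_i}=A$, and each further step squares the residual. Take $G=G_i$ with $i$ large.

Under (b), take $G=Q^{-2}\sum_{j<i}(I-Q^{-2}A^*A)^jA^*$. Then $I-GA=(I-Q^{-2}A^*A)^i$ has norm at most $(1-Q^{-4})^i$.
\end{proof}

Fix $\epsilon>0$ and a sequence in $\W(a)$ that is dense in $\W(a)$ for the norm of $\bH$. Let $\Pi_ax$ be its first term within
distance $\operatorname{dist}(x,\W(a))+\epsilon$ of $x$. This map is measurable, and
\begin{equation}\label{eq:proj}
\|\Pi_ax-w\|\le2\|x-w\|+\epsilon\qquad\text{for all }w\in\W(a).
\end{equation}

\begin{lemma}\label{le:call}
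For $a,m,\epsilon>0$ there is a jointly measurable estimator $T(Z_m,u)$, with values in $\W(Qa)$, such that
$$\nr{T(Z_m,u)-Au}\le2a\rho(m)+\epsilon$$
for all $A\in\A$ and all random $u\in\W(a)$ independent of $Z_m$. Under (b), the same holds with $A^*$ in place of $A$.
\end{lemma}
\begin{proof}
Let $(w_i)$ be dense in $\W(a)$ for the norm of $\bH$. By homogeneity there are estimators $T_i$ with
$\sup_A\nr{T_i-Aw_i}\le a\rho(m)+\epsilon$. Let $i(u)$ be the first index with $\|u-w_i\|\le\epsilon$, and put $T=\Pi_{Qa}T_{i(u)}$.
As $Au\in\W(Qa)$, conditioning on $u$ and using \eqref{eq:proj} bounds the error by $2a\rho(m)+(2Q+3)\epsilon$. Now rename $\epsilon$.
For $A^*$, first apply the Markov kernel of Assumption \ref{as:geo}(b).
\end{proof}

The next lemma is a form of Assouad's argument.
\begin{lemma}\label{le:signs}
Let $w_k$ be finitely many orthogonal vectors in a Hilbert space, and let $\sigma_k$ be independent uniform signs.
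Suppose we observe $\sigma_ka_k+\xi_k$, where $|a_k|\le1$ and the $\xi_k$ are independent standard normal variables. Then every
randomised estimator $T$ satisfies
$\E\|T-\sum_k\sigma_kw_k\|^2\ge0.15\sum_k\|w_k\|^2$.
\end{lemma}
\begin{proof}
Any guess of $\sigma_k$ is wrong with probability at least $\PP(\xi_k>1)>0.15$. When the sign of $\langle T,w_k\rangle$ is not $\sigma_k$,
the error in the direction of $w_k$ is at least $\|w_k\|$.
\end{proof}

\begin{lemma}[{\cite[Theorem 4.1.1]{Tropp}}]\label{le:tropp}
Let $X=\sum_k\xi_kB_k$, where the $B_k$ are fixed $N\times N$ matrices and the $\xi_k$ are independent standard normal variables, or independent uniform signs.
If $\|\E X^*X\|\vee\|\E XX^*\|\le w$, then $\PP(\|X\|\ge t)\le2Ne^{-t^2/(2w)}$ for all $t>0$.
\end{lemma}
Integrating the tail gives $\E\|X\|^2\le2w(1+\log2N)$.

\subsection{Proof of Theorem \ref{th:main}}
\emph{Step 1: from forward to inverse.} Take $\theta=1/(2\kappa)$, and let $G$ and $b$ be as in Section \ref{sec:rec}.
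Below, $C$ denotes constants that depend only on $Q$ and $\kappa$. We claim that
\begin{align}
R(m)&\le CR_0(Q)+C\sum_{k\ge1}\theta^k\rho(2^{-k-b}m),\label{eq:t1}\\
\rho^-(m)&\le C\sum_{k\ge1}\theta^k\rho(2^{-k-b}m).\label{eq:t2}
\end{align}
Run \eqref{eq:iter} with the estimators of Lemma \ref{le:call}, and write $\rho_k=\rho(2^{-k-b}m)$.
Consider a monomial of degree $j$ at step $k$. It is applied to $\hat v$ or to $u_{k+1}$, both of which lie in $\W(Q)$.
The input of its $i$-th product therefore lies in $\W(Q^i)$. This input is a function of $y$ and of portions used earlier, so it is independent of
the current portion. The $i$-th product thus makes an error of at most $2Q^i\rho_k+\epsilon$ in the norm $\nr{\cdot}$.
In the telescoping sum for the monomial, this error is multiplied by $j-i$ exact factors of norm at most $Q$.
The total error of the monomial is at most $jQ^j(2\rho_k+\epsilon)$.
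Summing over the monomials, the bracket in \eqref{eq:iter} differs from its exact value by at most $C(\rho_k+\epsilon)$.

The exact value satisfies
$$G\hat v+(I-GA)u_{k+1}-f=G(\hat v-v)+(I-GA)(u_{k+1}-f).$$
Since $f\in\W(1)$, Lemma \ref{le:poly} and \eqref{eq:proj} give
$$\nr{u_k-f}\le\theta\,\nr{u_{k+1}-f}+C\big(\nr{\hat v-v}+\rho_k+\epsilon\big).$$
As $\|f\|\le1$, it follows that
$$\nr{u_1-f}\le\theta^J+C\,\nr{\hat v-v}+C\sum_{k=1}^J\theta^k\rho_k+C\epsilon .$$
For \eqref{eq:t1}, let $\hat v$ be $\Pi_Q$ applied to a nearly minimax estimator over $\W(Q)$. Then let $J\to\infty$ and $\epsilon\to0$.
For \eqref{eq:t2}, fix a known $v\in\W(1/Q)$ and take $\hat v=v$. The target $f=A^{-1}v$ lies in $\W(1)$, so the same bound applies.
Rescaling by $Q$ gives \eqref{eq:t2}.

\medskip\noindent\emph{Step 2: from inverse to forward.} Regard the calibration experiment as indexed by $A^{-1}$.
The class of inverses satisfies Assumptions \ref{as:map}--\ref{as:geo} with $Q^2$ in place of $Q$. For (a), this follows from
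$$(1-t)I+tA^{-1}=A^{-1}A_{1-t},$$
and for (b) from $(A^{-1})^*=(A^*)^{-1}$. Applying \eqref{eq:t2} to this class, and increasing $b$ if necessary, we get
\begin{equation}\label{eq:t3}
\rho(m)\le C\sum_{k\ge1}\theta^k\rho^-(2^{-k-b}m).
\end{equation}
If $r$ is $\kappa$-regular, then $\theta^kr(2^{-k-b}m)\le2^{-k}\kappa^br(m)$. So \eqref{eq:t1}--\eqref{eq:t3} prove (i).

\medskip\noindent\emph{Step 3: proof of (ii).} The upper bound is (i) with $r=\rho$, which also gives $\rho^-\le C\rho$.
Hence the terms with $k>k_0$ in \eqref{eq:t3} add up to at most $C2^{-k_0}\rho(m)$.
Choose $k_0=k_0(Q,\kappa)$ so that this is at most $\rho(m)/2$. Since $\rho^-$ is nonincreasing, we obtain
$\rho(m)\le C\rho^-(2^{-k_0-b}m)$ for every $m$. By regularity,
$$\rho(m)\le\kappa^{k_0+b}\rho(2^{k_0+b}m)\le C\rho^-(m).$$
Now fix $v\in\W(1/Q)$ and consider the parameters $(f,A)=(A^{-1}v,A)$, $A\in\A$. They all give $y$ the same law, so $y$ can be simulated.
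This shows $R(m)\ge\rho^-(m)/Q$. Next fix $A$, so that $Z_m$ can be simulated. Then $A\hat f$ estimates $v\in\W(1/Q)$ with error at most
$Q\|\hat f-A^{-1}v\|$. This shows $R(m)\ge R_0(1/Q)/Q$.

\medskip\noindent\emph{Step 4: proof of (iii).} Let $\A$ be star-shaped about $A_\circ$, and put $t=2^{-1/2}$.
The variable $tZ_{m/2}+(1-t)K_0A_\circ$ has the law of $Z_m$ under $A'=tA+(1-t)A_\circ\in\A$.
Since $Au=t^{-1}(A'u-(1-t)A_\circ u)$, we get $\rho(m/2)\le\sqrt2\,\rho(m)$.\qed

\subsection{Proof of Theorem \ref{th:mod} and Corollary \ref{co:ex}}
Let $\rho_\cD(\delta)$ be the forward risk of $I+\cD$ at noise level $\delta$; its definition does not require invertibility. We show that
\begin{equation}\label{eq:mod}
\omega(\delta)/3\le\rho_\cD(\delta)\le\omega(\delta).
\end{equation}
The data are equivalent to $Y_\lambda=\Delta_\lambda+\delta_\lambda\xi_\lambda$, where $\delta_\lambda=\delta|\lambda|^\nu$ and the $\xi_\lambda$ are
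independent white noises on $\bH$. Fix $u\in\W^s(1)$ and $L\ge1$. Sums over $\lambda$ below are restricted to $|\lambda|\le L$.

\medskip\noindent\emph{Lower bound.} Let $\Delta$ be feasible in the definition of $\omega(\delta)$. Delete its rows with $|\lambda|>L$, and multiply the
others by independent signs. The result stays in $\cD$. Since $\|\Delta_\lambda\|\le\delta_\lambda$, Lemma \ref{le:signs} gives
$\rho_\cD^2\ge0.15\sum_\lambda\langle\Delta_\lambda,u\rangle^2$. Let $L\to\infty$ and take the supremum over $u$ and $\Delta$.

\medskip\noindent\emph{Upper bound.} For $z=(z_\lambda)$ with $\|z_\lambda\|\le1$, estimate $\Delta u$ by
$\sum_\lambda\langle Y_\lambda,z_\lambda\rangle e_\lambda$. As $\Delta u\in\W^s(1)$, the mean squared error is at most $F(z,\Delta)+L^{-2s}$, where
$$F(z,\Delta)=\sum_\lambda\big(\langle\Delta_\lambda,u-z_\lambda\rangle^2+\delta_\lambda^2\|z_\lambda\|^2\big).$$
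Let $\pi$ range over the finitely supported probability measures on $\cD$. The function $\E_\pi F(z,\Delta)$ is affine in $\pi$. It is convex and weakly
lower semicontinuous in $z$, which ranges over a weakly compact convex set. Under these conditions the minimax theorem \cite{Fan} gives
$$\inf_z\sup_\Delta F(z,\Delta)=\sup_\pi\inf_z\E_\pi F(z,\Delta).$$
Fix $\pi$, and let $\Sigma_\lambda=\E_\pi[\Delta_\lambda\otimes\Delta_\lambda]$. The infimum is attained at
$z_\lambda=\Sigma_\lambda(\Sigma_\lambda+\delta_\lambda^2)^{-1}u$, which has norm at most $1$. It equals
$$\sum_\lambda\langle u,S_\lambda u\rangle,\qquad S_\lambda=\delta_\lambda^2\,\Sigma_\lambda(\Sigma_\lambda+\delta_\lambda^2)^{-1}.$$
We now exhibit a single feasible operator that attains this value. Let $\Delta^\circ$ have rows
$$\Delta^\circ_\lambda=S_\lambda u/\langle u,S_\lambda u\rangle^{1/2},$$
with $\Delta_\lambda^\circ=0$ if the denominator vanishes or if $|\lambda|>L$. By the Cauchy--Schwarz inequality, for all $x\in\bH$,
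$$\langle\Delta_\lambda^\circ,x\rangle^2\le\langle x,S_\lambda x\rangle\le
\min\big\{\delta_\lambda^2\|x\|^2,\ \E_\pi\langle\Delta_\lambda,x\rangle^2\big\}.$$
The first bound gives $\|\Delta^\circ_\lambda\|\le\delta_\lambda$. The second gives
$\langle\Delta_\lambda^\circ,x\rangle\le\sup_{w\in C_\lambda}\langle w,x\rangle$, so $\Delta^\circ_\lambda\in C_\lambda$ by the Hahn--Banach theorem.
Summed over $\lambda$ with weights, the second bound also gives $\|\Delta^\circ x\|^2\le\E_\pi\|\Delta x\|^2$, both in $\bH$ and in $\W^s$.
Thus $\Delta^\circ$ is feasible, and
$$\sum_\lambda\langle u,S_\lambda u\rangle=\|\Delta^\circ u\|^2\le\omega(\delta)^2 .$$
Letting $L\to\infty$ proves \eqref{eq:mod}.

\medskip\noindent\emph{Conclusion.} The forward risk of $I+c\,\cD$ is $c\rho_\cD(\delta/c)$. Moreover
$\omega(\delta)\le\omega(t\delta)\le t\,\omega(\delta)$ for $t\ge1$. Hence the forward risk of $\A$ satisfies
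$\rho(m)\asymp\omega(m^{-1/2})$, and it is $\kappa$-regular for some $\kappa=\kappa(c,c')$.
Theorem \ref{th:main}(ii) and \eqref{eq:known} complete the proof.\qed

\begin{proof}[Proof of Corollary \ref{co:ex}]
In case 1, we have $\omega^2\le\sum_{|\lambda|\le L}\delta_\lambda^2+L^{-2s}$. Take $L\asymp\delta^{-2/(2s+2\nu+d)}$.
This order is attained by an operator with a single nonzero column, located in the first block, whose entries are $c\delta_\lambda$ for $|\lambda|\le L$.

In the other cases, $\omega(\delta)=\sup_\ell\ell^{-s}\omega_\ell(\delta\ell^\nu)$. Here $\omega_\ell(t)$ is the largest norm, not exceeding $1$,
of an admissible block whose rows have length at most $t$. For a pattern with at most $D$ free entries per column,
$$\|\Delta u\|^2\le t^2\sum_i\ \sum_{j:\,(i,j)\text{ free}}u_j^2\le t^2D\|u\|^2 .$$
Filling one longest column gives equality. So $\omega_\ell(t)=1\wedge t\sqrt{D_\ell}$, which proves case 2.

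In case 3, $\omega_\ell(t)=1$ for $t\ge1$. For $t<1$, put $N=|\Lambda_\ell|$ and $D=N\wedge\lceil t^{-2/(2a-1)}\rceil$.
The band $|i-j|<D$ has norm at most $t\sqrt{2D}$. The remainder vanishes if $D=N$. Otherwise, by Schur's test, its norm is
$O(D^{1-a})=O(t\sqrt D)$. A $D\times D$ corner with constant entries $tD^{-1/2}\wedge D^{-a}$ attains this order.
Hence $\omega_\ell(t)\asymp t\sqrt D$. Up to constants, $\ell^{-s}\omega_\ell(\delta\ell^\nu)$ is thus a piecewise power function of $\ell$.
Its breakpoints are given by $\delta\ell^{\nu+(d-1)(a-1/2)}=1$ and $\delta\ell^\nu=1$.
Its values there and at $\ell=1$ give the three exponents.
\end{proof}

\subsection{Proof of Theorem \ref{th:lin}}
The upper bound rests on the following property of the elimination scheme. No condition is placed on $\E XX^*$.

\begin{proposition}\label{pr:elim}
If $\|A^{-1}\|\le Q$ and $\|\E X^*X\|\le\eta^2$, then the output \eqref{eq:elim} satisfies
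$$\nr{\hat x(v)-A^{-1}v}\le CQ\min\{1,\ Q\eta\log(2N)\}\,\|v\|$$
for all $v\in\R^N$, where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
The range of $M_j^+$ is $(\ker M_j)^\perp$, which is contained in $S_j\ominus S_{j+1}$. So $x_{j+1}-x_j\in S_j\ominus S_{j+1}$. Writing $x=x_J$, we get
\begin{equation}\label{eq:flag}
x=x_j+P_{S_j}x,\qquad\|x_j\|\le\|x\|.
\end{equation}
Also $\R^N$ is the orthogonal sum of the $U_j$, because $N_J=0$. With the convention $0/0=0$, put
$$E_j=P_{U_j}X_jP_{S_j},\qquad\zeta_j=\frac{\|X_jx_j\|}{\|x_j\|},\qquad\Xi^2=\sum_{j<J}(\|E_j\|+\zeta_j)^2 .$$

\emph{The size of $\Xi$.} Condition on $Y_0,\dots,Y_{j-1}$. This fixes $S_j$, $T_j$, $U_j$ and $x_j$, and leaves the law of $X_j$ unchanged.
Hence $\E\zeta_j^2\le\eta^2$ and $\|\E E_j^*E_j\|\le\eta^2$. Furthermore,
$$\operatorname{tr}\Gamma_j\le\operatorname{tr}\big(P_{S_j}\,\E[X^*X]\big)\le\eta^2N_j .$$
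At least $\lfloor N_j/2\rfloor+1$ eigenvalues of $\Gamma_j$ are as large as its largest eigenvalue on $U_j$. It follows that
$$\|\E E_jE_j^*\|=\|P_{U_j}\Gamma_jP_{U_j}\|\le2\eta^2 .$$
By Lemma \ref{le:tropp}, $\E\|E_j\|^2\le4\eta^2(1+\log2N)$. Summing over $j$ gives $\E\,\Xi^2\le C\eta^2\log^2(2N)$.

\emph{All the equations are solved.} Work on the event $\{\Xi\le1/(2Q)\}$. The $E_j$ have orthogonal ranges, so $\|\sum_jE_j\|\le\Xi$.
Therefore $\tilde A=A+\sum_jE_j$ is invertible. By construction, $P_{U_i}\tilde AP_{S_i}=M_i$, and $M_i$ vanishes on $S_j$ for $j>i$.
Thus $\tilde AS_j$ is orthogonal to $U_0,\dots,U_{j-1}$, that is, $\tilde AS_j\subset T_j$.
The dimensions agree, so $\tilde AS_j=T_j$. Consequently $M_j$ has range $U_j$, and $M_jM_j^+=P_{U_j}$.
The definition of $x_{j+1}$ now gives $P_{U_j}Y_jx_{j+1}=P_{U_j}v$. Since $x-x_{j+1}\in S_{j+1}\subset S_j\cap\ker M_j$, we conclude that
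$$P_{U_j}Y_jx=P_{U_j}v\qquad\text{for all }j<J.$$

\emph{The error.} On the same event, \eqref{eq:flag} gives
$$P_{U_j}(v-Ax)=P_{U_j}X_jx=E_jx+P_{U_j}X_jx_j .$$
The norm of the right-hand side is at most $(\|E_j\|+\zeta_j)\|x\|$. Hence $\|v-Ax\|\le\Xi\|x\|$, and
$$\|x-A^{-1}v\|\le Q\,\Xi\|x\|\le\|x\|/2 .$$
So $\|x\|\le2Q\|v\|$, the output is $x$, and its error is at most $2Q^2\Xi\|v\|$.
In all cases the error of \eqref{eq:elim} is at most $3Q\|v\|$. Off the event, this is at most $6Q^2\Xi\|v\|$.
The error is thus always bounded by $\min\{3Q,6Q^2\Xi\}\|v\|$, and the proposition follows.
\end{proof}

\noindent\emph{Upper bound in Theorem \ref{th:lin}.} Split the data on block $\ell$ into $J=1+\lfloor\log_2|\Lambda_\ell|\rfloor$ equal portions.
Multiply each by $\ell^\nu$ and project it orthogonally onto $I+V_\ell$. This gives independent matrices
$$Y_j=A_\ell+\sqrt J\,\delta\ell^\nu\sum_k\xi_{jk}B_k ,$$
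to which Proposition \ref{pr:elim} applies with $\eta=\sqrt J\,\eta_\ell$. Let $\hat v(y_n)$ be the adaptive estimator of $v=Af$ from \eqref{eq:known},
and let $\hat f_\ell$ be the output of the scheme with right-hand side $\hat v_\ell$.
Put $\chi_\ell=\min\{1,\eta_\ell\log^{3/2}(2\ell)\}$. Conditioning on $y_n$, we find
$$\nr{\hat f-f}^2\lesssim\nr{\hat v-v}^2+\sum_\ell\chi_\ell^2\,\E\|\hat v_\ell\|^2
\lesssim\nr{\hat v-v}^2+\sum_\ell\chi_\ell^2\|v_\ell\|^2 .$$
Since $v\in\W^s(Q)$, this is at most a constant times $\varphi_n^2+\sup_\ell\ell^{-2s}\chi_\ell^2$.

\medskip\noindent\emph{Lower bounds in Theorem \ref{th:lin}.} Let $c=1-1/Q$. The block-diagonal operators $I+\Delta$ with $\Delta_\ell\in V_\ell$ and
$\|\Delta\|\le c$ form a convex subclass of $\A$ containing $I$. By Theorem \ref{th:main} and \eqref{eq:known}, it suffices to bound its forward risk
$\rho$ from below.

Fix $\ell$ with $D_\ell>0$, and a unit vector $u$ in block $\ell$ with $\sum_k\|B_ku\|^2=D_\ell$.
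By the singular value decomposition of the map $B\mapsto Bu$, we may choose the basis of $V_\ell$ so that the vectors $B_ku$ are orthogonal.
Discard the $B_k$ with $B_ku=0$. Let $\Delta=a\sum_k\sigma_kB_k$, with independent signs $\sigma_k$ and $0<a\le\delta\ell^\nu$.
By Lemma \ref{le:signs}, the Bayes risk for estimating $\Delta u$ under squared loss is at least $0.15\,a^2D_\ell$.

In the columnwise case we may take $u=e_j$ and $B_k=w_ke_j^*$, where $(w_k)$ is an orthonormal basis of a largest $F_j$.
Then $\|\Delta\|=aD_\ell^{1/2}$. Choose $aD_\ell^{1/2}=c\wedge\eta_\ell$. Since $\ell^{-s}u\in\W^s(1)$, we get
$\rho\gtrsim\ell^{-s}(1\wedge\eta_\ell)$.

If $V_\ell$ is stable under transposition, the transposes of an orthonormal basis form another one. Hence $\|\sum_kB_kB_k^*\|\le D_\ell$.
Choose $aD_\ell^{1/2}=\eta_\ell\wedge c_1\log^{-1/2}(2\ell)$. By Lemma \ref{le:tropp}, $\PP(\|\Delta\|>c)\le0.01$ if $c_1$ is small enough.
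All the targets $\Delta u$ have norm $aD_\ell^{1/2}$, so we may restrict estimators to the ball of that radius.
The event $\{\|\Delta\|>c\}$ then contributes at most $0.04\,a^2D_\ell$ to the Bayes risk.
Therefore $\rho^2\ge0.11\,\ell^{-2s}a^2D_\ell$. Taking the supremum over $\ell$ completes the proof.\qed

\end{document}
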